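# Probability Matching Is Optimal for Committee Selection with Clone-Closed Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lottery over committees of size $K$ is $c$-stable if, for every rival committee $T$, the expected fraction of voters who prefer $T$ to the drawn committee is at most $c|T|/K$. We determine the best factor $c$ attainable in polynomial time for every *clone-closed* class of monotone preferences, meaning that candidates may be duplicated and duplicates are perfect substitutes. The answer is a constant $\gamma$ that measures how well the probability matching procedure of Cheng, Jiang, Munagala and Wang protects a single voter. When $\gamma$ is finite and $K$ is large enough, one randomized algorithm attains $(1+\epsilon)\gamma$ while only asking voters to compare committees. Attaining any factor below $\gamma$ is NP-hard. We also show that $\gamma$ is finite exactly when two simple patterns of complementarity have bounded size in the class. Assuming NP $\ne$ RP, the same condition decides whether a deterministic committee in a constant-factor approximate core can be found efficiently. For example, $\gamma=1$ for rankings, $\gamma=1+\frac12+\dots+\frac1d$ for voters who judge a committee by the worst of $d$ issues, and $\gamma=\infty$ for matroid rank utilities.

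## 1 Introduction

In committee selection, $n$ voters choose $K$ members from a set $\mathcal C$ of $m$ candidates. Stability asks that no group of voters can do better with its proportional share of the seats. Stable committees need not exist, so Cheng, Jiang, Munagala and Wang [6] introduced stable *lotteries* and proved that they exist for approval and ranking preferences. Their tool was *probability matching*: answer a random rival committee by electing each candidate in proportion to its chance of appearing in the rival. They noted that this procedure fails for submodular utilities. They also named as their main aim a single algorithm that works from ordinal information for a wide range of preferences.

Existence has since been settled up to a constant. For all monotone preferences there are 2-stable lotteries and $O(1)$-stable committees [12, 17]. These general constructions, however, run in time polynomial in the number of rival committees, which is exponential in $K$.

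In this paper we ask how much stability can be *computed*. For clone-closed preferences, we show that probability matching gives the exact answer. Wherever it loses a factor, every polynomial-time algorithm loses the same factor, unless P = NP.

### 1.1 Preference Models

Each voter $v$ has a complete and transitive preference $\succeq_v$ over subsets of $\mathcal C$. Preferences are *monotone*: $S\supseteq S'$ implies $S\succeq_v S'$. We may therefore output committees of size at most $K$ and pad them afterwards. We assume $K\le m$ and $m\ge2$.

**Definition 1 (Templates and Classes).** A *template* is a finite set $D$ of *kinds* with a monotone preference $\succeq$ over subsets of $D$. A voter *follows* the template if there is a map $\phi:\mathcal C\to D\cup\{\bot\}$ such that $S\succeq_v S'$ iff $\phi(S)\succeq\phi(S')$. Here $\phi(S)$ is the set of kinds present in $S$, ignoring $\bot$. A *clone-closed class* $\mathcal P$ is any set of templates, finite or infinite. In a $\mathcal P$-*election*, each voter follows some template of $\mathcal P$, with her own map $\phi$.

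Every monotone preference is a template, with $D=\mathcal C$. The assumption is only that the class also allows copies of a candidate, and that a second copy adds nothing. Some examples follow.

- **$d$ Issues.** Each kind has a nonnegative score on each of $d$ issues. A set is represented on each issue by its best score, which is $0$ for the empty set. The voter applies a nondecreasing function $f$ to these $d$ numbers. The case $d=1$ is the **Ranking** setting of [6], with ties allowed. The case $f=\min$ is **Worst of $d$ Issues**.
- **Matroid Rank.** The voter's utility is the rank of $\phi(S)$ in a matroid on $D$. For the free matroid, she counts how many of her topics are covered.
- **Pairs.** The kinds form disjoint pairs, and the voter is satisfied iff some pair is fully present. For instance, she may need both links of one of several two-hop routes.

Approval and additive utilities are *not* clone-closed, since copies add up. Our classification does not cover them, though the algorithm extends to approval voters (Section 2.3).

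Two parameters measure complementarity.

**Definition 2 (Depth and Width).** The *depth* of a template is the largest size of a set $A$ that is strictly preferred to all its proper subsets. The *width* is the largest $q$ for which there are sets $P_1,Q_1,\dots,P_q,Q_q\subseteq D$ with
$$P_j\cup Q_j\ \succ\ Z_1\cup\dots\cup Z_q\qquad\text{for all } j \text{ and all choices } Z_l\in\{P_l,Q_l\}.$$
We call $Z_1\cup\dots\cup Z_q$ a *transversal*. The depth and width of a class are the suprema over its templates.

Thus depth $r$ means that some $r$ kinds are all needed together. Width $q$ means that there are $q$ pairs, and one complete pair beats half of every pair. Any sub-collection of such pairs has the same property. If the depth is at most $r$, then every set has an equally good subset of size at most $r$.

### 1.2 Stable Lotteries and Approximate Stability

Let $V(S,T)$ be the number of voters with $T\succ_v S$. We call $T$ a *challenger*.

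**Definition 3 ($c$-Stability).** A lottery $\Delta$ over committees of size at most $K$ is *$c$-stable* if
$$\mathbf E_{S\sim\Delta}[V(S,T)]\le c\cdot\frac{|T|}{K}\cdot n\qquad\text{for all }T\text{ with }|T|\le K .$$
A committee is $c$-stable if the lottery that always selects it is.

The $\epsilon$-approximate stability of [6] is the case $c=1+\epsilon$.

### 1.3 The Matching Constant

Fix a template. An *attack* assigns a weight $y_A\ge0$ to each nonempty $A\subseteq D$. The *load* of kind $a$ is $\lambda_a=\sum_{A\ni a}y_A$. Let $R_\lambda$ be the random set that contains each kind $a$ independently with probability $1-e^{-\lambda_a}$.

**Definition 4 (Matching Constant).** The value of an attack is
$$\mathrm{val}(y)=\sum_A y_A\Pr[A\succ R_\lambda].$$
The *matching constant* $\gamma(\mathcal P)\in[0,\infty]$ is the supremum of $\mathrm{val}(y)$ over all attacks on all templates of $\mathcal P$.

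An attack is a lottery over challengers, scaled up to the defender's budget. The set $R_\lambda$ is the result of probability matching when each kind is spread over many copies. The definition involves one voter and no election.

### 1.4 Our Results

**Theorem 1 (Main).** *Let $\mathcal P$ be a clone-closed class and let $\gamma=\gamma(\mathcal P)$.*

*(a) Suppose $\gamma<\infty$. Then $\mathcal P$ has finite depth $r$. For each $\epsilon\in(0,1)$ there is $K_0(\epsilon)$ such that, for $\mathcal P$-elections with $K\ge K_0(\epsilon)$, a randomized algorithm finds a $(1+\epsilon)\gamma$-stable lottery with high probability in time $\mathrm{poly}(n,m^r,1/\epsilon)$. The algorithm is the same for all classes. It is given only $r$, $\epsilon$, and the ability to ask a voter which of two committees she prefers.*

*(b) Let $0\le c<\gamma$. Unless P = NP, no polynomial-time algorithm finds a $c$-stable lottery in all $\mathcal P$-elections with large $K$. Unless NP = RP, no randomized one does. This holds even if all voters follow one fixed template, their maps $\phi$ are given, and only challengers of size at most $K/B$ count, for any fixed $B$.*

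For $K<K_0(\epsilon)$ there are polynomially many committees, so a linear program finds the lottery with the best possible factor for the given election. Large $K$ is thus the only case of computational interest.

Part (b) describes a computational obstacle, and not a failure of existence. A 2-stable lottery always exists [12, Theorem 2]. The proof there fills $K/2$ seats by rounding and reserves $K/2$ seats for one extra challenger. Reserving $K/B$ seats instead gives the factor $B/(B-1)$ against challengers of size at most $K/B$.

Our second result says when the threshold is finite.

**Theorem 2 (Dichotomy).** *A clone-closed class has $\gamma<\infty$ if and only if its depth and its width are both finite.*

The constant can also be evaluated. Let $H_d=1+\frac12+\dots+\frac1d$.

**Theorem 3.** *The matching constants of the classes in Section 1.1 are as follows.*

| Class | $\gamma$ |
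|---|---|
| Ranking | $1$ |
| Worst of $d$ Issues | $H_d$ |
| $d$ Issues, arbitrary $f$ | between $H_d$ and $d$ |
| Matroid Rank, rank at most $d$ | between $(1-o(1))\ln d$ and $H_d$ |
| Matroid Rank, unrestricted | $\infty$ |
| Pairs | $\infty$ |

So when voters judge by the worse of two issues, the polynomial-time threshold is exactly $3/2$. For submodular utilities, which include matroid ranks, no constant factor is attainable. The same is true for Pairs, although no voter there ever needs more than two members.

Finally, the dichotomy carries over to deterministic committees, that is, to the approximate core.

**Theorem 4.** *Let $\mathcal P$ be clone-closed and fix $\epsilon\in(0,1)$. If $\gamma<\infty$, then for every $K$ a $16\max\{2,(1+\epsilon)\gamma\}$-stable committee can be found with high probability in polynomial time. Hence, assuming NP $\neq$ RP, an $O(1)$-stable committee can be found in randomized polynomial time if and only if $\mathcal P$ has finite depth and width.*

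**Techniques.** The algorithm of [6] runs multiplicative weights over challengers. We run it over *candidates*. Each voter bounds her chance of preferring a challenger by a sum of candidate prices, and duality shows that the cheapest such prices cost essentially $\gamma$.

For hardness, we hide a challenger in a Label Cover instance. A committee that reveals no good labeling then looks like $R_\lambda$ to almost every voter. The main difficulty is that $\Pr[A\succ R_\lambda]$ need not be convex in $\lambda$, so a committee could gain by serving voters unevenly. We prevent this with an expansion step and by giving each voter a random scale.

For the dichotomy, we break a random challenger into single kinds one step at a time. Bounded width shows that each step loses only a bounded amount.

**RoadMap.** Section 2 presents the algorithm and Section 3 the hardness proof. Section 4 proves Theorems 2 and 3, and Section 5 proves Theorem 4. Section 6 lists open questions.

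### 1.5 Related Work

**Stability for General Preferences.** Jiang, Munagala and Wang [12] proved that 2-stable lotteries and 32-stable committees exist for all monotone preferences. Song and Nguyen [17] obtained the factor 6.24 for committees, and an efficient factor of 11.6 when there are polynomially many challengers. This restriction is harmless for Ranking, where single candidates suffice as challengers. It is not harmless once the depth is two, because a large challenger can serve many different pairs. Our guarantees hold against all challengers.

**Approval and Cardinal Utilities.** Becker, Greger and Peters [5] recently showed that exactly stable committees exist for approval voters and can be computed efficiently. For submodular utilities, Munagala, Shen, Wang and Wang [14] give efficient algorithms under a different relaxation, in which deviators must gain a constant factor in utility. Certifying stability by personal prices goes back to the Lindahl equilibrium, and is used in [5, 13, 17].

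**Hardness.** Earlier hardness results for committee stability concern deciding whether a stable committee exists [3] or auditing a given outcome [13]. We are not aware of an earlier tight threshold for finding approximately stable outcomes.

Our gadget adapts Feige's partition systems [8]. Dudycz et al. [7] and Barman, Fawzi and Fermé [4] used these to obtain tight Poisson thresholds for concave welfare objectives. Their analyses use concavity, which we do not have. Hiding a Label Cover vertex among random ones is in the spirit of Feige and Kilian [9]. Raghavendra's theorem for constraint satisfaction [15] is the model for a result in which one algorithm is optimal for every class.

## 2 Computing Stable Lotteries

In Sections 2.1 and 2.2, $K$ need not be an integer.

### 2.1 Dual Formulation: Prices

A vector $p\in[0,1]^{\mathcal C}$ *covers* voter $v$ against a lottery $\Delta$ if
$$\sum_{i\in T}p_i\ \ge\ \Pr_{S\sim\Delta}[T\succ_v S]\qquad\text{for all }|T|\le K .$$
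Suppose each voter $v$ has a cover $p_v$, and $\sum_v p_{vi}\le cn/K$ for every candidate $i$. Summing over voters shows that $\Delta$ is $c$-stable.

Let $w$ be a probability vector on $\mathcal C$. Call nonnegative weights $(y_T)_{1\le|T|\le K}$ *$w$-feasible* if $\sum_{T\ni i}y_T\le Kw_i$ for all $i$. Such weights satisfy $\sum_Ty_T\le K$. The bounds $p_i\le1$ do not affect the cheapest cover, and the empty challenger is never strictly preferred. Linear programming duality therefore gives
$$\min_{p\text{ covers }v}K\langle w,p\rangle\ =\ \max_{y\ w\text{-feasible}}\ \sum_Ty_T\Pr_{S\sim\Delta}[T\succ_vS]. \tag{1}$$

**Lemma 1.** *Let $\delta\in(0,1)$. Suppose that for every $w$ we can sample from a lottery $\Delta_w$ for which (1) is at most $c$ for every voter. Suppose also that we can compute a cheapest cover against any explicitly listed lottery. Then $\mathrm{poly}(n,m,1/\delta)$ such operations yield a $(1+\delta)(c+2\delta)$-stable lottery with probability at least $1-2^{-(m+n)}$.*

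*Proof.* We use multiplicative weights [1]. Give every candidate weight $1$. For $t=1,\dots,\tau$, where $\tau=\lceil K\ln m/\delta^2\rceil$, do the following.

1. Let $w^t$ be the normalized weights. Draw $\lceil K^2\delta^{-2}(m+n+\ln\tau)\rceil$ committees from $\Delta_{w^t}$, and let $\Delta^t$ be the uniform lottery over these draws.
2. For each voter $v$, compute a cover $p^t_v$ against $\Delta^t$ that minimizes $\langle w^t,p_v^t\rangle$. Put $g^t=\frac1n\sum_vp_v^t$.
3. Multiply the weight of each candidate $i$ by $1+\delta g_i^t$.

Output the average $\Delta$ of $\Delta^1,\dots,\Delta^\tau$.

By Hoeffding's inequality and a union bound over $t$, $v$ and $T$, the following holds with the stated probability. Each probability $\Pr[T\succ_vS]$ under $\Delta^t$ exceeds its value under $\Delta_{w^t}$ by at most $\delta/K$. Since $\sum_Ty_T\le K$, equation (1) then gives $\langle w^t,g^t\rangle\le(c+\delta)/K$.

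The total weight thus grows by a factor of at most $e^{\delta(c+\delta)/K}$ in each round. The final weight of $i$ is at least $(1+\delta)^{\sum_tg_i^t}$. Using $\ln(1+\delta)\ge\delta/(1+\delta)$, we get
$$\frac1\tau\sum_tg_i^t\le(1+\delta)\left(\frac{c+\delta}{K}+\frac{\ln m}{\delta\tau}\right)\le\frac{(1+\delta)(c+2\delta)}K .$$
The average of the vectors $p_v^t$ over $t$ covers $v$ against $\Delta$, which completes the proof. ∎

Taking each cover to be a vertex of its polytope keeps all numbers polynomially long.

### 2.2 Defender's Strategy: Proof of Theorem 1(a)

Lemma 5 in Section 4 shows that $\gamma<\infty$ implies finite depth $r$. If every template is indifferent among all sets, there is nothing to prove. Otherwise some $A$ satisfies $A\succ\varnothing$. Take a minimal such $A$ and the attack $y_A=1$. Then $A\succ R_\lambda$ whenever $R_\lambda\ne A$, which shows $\gamma\ge1/e$.

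Put $\delta=\epsilon/20$. Choose $K_0$ so that $Ke^{-\delta^2K/2}\le\delta$ for all $K\ge K_0$.

**Probability Matching.** Given $w$, let $x_i=(1-\delta)Kw_i$. Form $\widetilde S$ by including each candidate $i$ independently with probability $\min(1,x_i)$. The lottery $\Delta_w$ outputs $\widetilde S$ if $|\widetilde S|\le K$, and $\varnothing$ otherwise. By the Chernoff bound, the second case has probability at most $e^{-\delta^2K/2}$.

Fix a voter with map $\phi$, and fix $w$-feasible weights $y$. Define an attack on her template by
$$y'_A=(1-\delta)\sum_{T:\ \phi(T)=A}y_T .$$
Its loads satisfy $\lambda_a\le\sum_{i:\phi(i)=a}x_i$. Hence kind $a$ is missing from $\widetilde S$ with probability at most $e^{-\lambda_a}$, independently across kinds. We can therefore couple so that $\phi(\widetilde S)\supseteq R_\lambda$. By monotonicity,
$$\sum_Ty_T\Pr_{S\sim\Delta_w}[T\succ_vS]\ \le\ \frac{\mathrm{val}(y')}{1-\delta}+Ke^{-\delta^2K/2}\ \le\ \frac\gamma{1-\delta}+\delta .$$

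**Computing Covers.** Every challenger has an equally good subset of size at most $r$. So in the definition of a cover it suffices to keep the constraints with $|T|\le r$. There are $O(m^r)$ of them. Their right-hand sides are found by asking the voter to compare $T$ with each listed committee. The algorithm never needs to know the templates or the maps $\phi$.

Lemma 1 now gives the factor $(1+\delta)\big(\gamma/(1-\delta)+3\delta\big)$. Since $\gamma\ge1/e$ and $\delta=\epsilon/20$, this is at most $(1+\epsilon)\gamma$. ∎

### 2.3 Mixed Approval and Ranking Electorates

Lemma 1 does not need clone-closedness. As an illustration, we remove the running time $m^L$ that [6] needs against challengers of size $L$. For electorates with approval voters only, [5] gives a stronger result.

**Proposition 5.** *Suppose each voter submits an approval set or a ranking. For every integer $K$, a $(1+\epsilon)$-stable lottery can be found with high probability in time $\mathrm{poly}(n,m,1/\epsilon)$.*

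*Proof.* We use Inequality (3) of [6], which states the following. Let a random challenger $T$ of size at most $K$ have expected size $\beta K$. Let $\alpha\in[0,1]^{\mathcal C}$ have sum $K$ and satisfy $\alpha_i\ge\min(1,\Pr[i\in T]/\beta)$. If $S$ is drawn independently by dependent rounding [10] of $\alpha$, then $\Pr[T\succ_vS]<\beta$ for each approval or ranking voter.

Given $w$, let $\Delta_w$ be the dependent rounding of such a vector with $\alpha_i\ge\min(1,Kw_i)$. Given $w$-feasible $y$, add weight to singletons until every constraint is tight, and let $Y=\sum_Ty_T$. Applying the inequality to the lottery $y/Y$, for which $\beta=1/Y$, shows that (1) is at most $1$.

For a ranking voter, only singleton constraints matter in a cover. For an approval voter, it suffices to check the $j$ cheapest approved candidates for each $j\le K$, so the ellipsoid method finds a cheapest cover. Now apply Lemma 1 with $\delta=\epsilon/5$, assuming $\epsilon\le1$. ∎

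## 3 No Efficient Algorithm Beats Probability Matching

In this section we prove Theorem 1(b). Fix $c<c'<\gamma$, and fix a template with an attack $y$ of value greater than $c'$. By continuity we may take $y$ rational. Let $\lambda$ be its loads. Let $B\ge\sum_Ay_A$ be an integer, as large as we wish.

### 3.1 Words and Parameters

A *random word* of length $h\ge|D|$ is generated as follows. Pick the set $A$ with probability $y_A/B$, and pick $A=\varnothing$ with the remaining probability. Write the kinds of $A$ in distinct uniformly random positions, and write $\bot$ elsewhere. Any fixed position then holds kind $a$ with probability $\lambda_a/(Bh)$.

Let $R^h$ be the set of kinds among $\lfloor(1+\delta)Bh\rfloor$ independent letters with this one-position distribution. As $h\to\infty$, the law of $R^h$ tends to that of $R_{(1+\delta)\lambda}$. We can therefore fix $\delta\in(0,1/8]$ and $h_0\ge|D|$ such that
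$$(1-5\delta)\sum_Ay_A\Pr[A\succ R^h]\ \ge\ c'\qquad\text{for all }h\ge h_0. \tag{2}$$

Next we choose widely separated scales. Let $J=\lceil2/\delta^2\rceil$ and $L_0=1$. For $k=1,\dots,J$, choose integers
$$h_k\ge\max\{h_0,\ L_{k-1}^2/\delta^4\},\qquad L_k\ge Bh_k/\delta .$$
Both sequences increase. Put $H=h_J$ and $L=L_J$, choose an integer $N\ge L^2/\delta^4$, and set
$$\rho_0=\frac{\delta}{2H^2L},\qquad\eta=\frac{\rho_0}L .$$
All of these are constants. Note that $2^N\ge\max\{B,H^2/\delta\}$.

### 3.2 The Election

A Label Cover instance consists of a biregular bipartite graph $(U,Z,E)$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge $e$. A labeling assigns elements of $\Sigma$ to $U$ and elements of $\Gamma$ to $Z$. It *satisfies* $e=(u,z)$ if $\pi_e$ maps the label of $u$ to the label of $z$. The *value* of the instance is the largest fraction of edges that a labeling satisfies.

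We use the following standard result [2, 16, 8]. *For every $\eta>0$ there are fixed alphabets for which it is NP-hard to distinguish value $1$ from value at most $\eta$.* We may assume $|U|,|\Sigma|\ge2$.

A *probe* at $z\in Z$ is drawn as follows. Choose a uniform index $l\in[N]$ and a uniform edge $e=(u,z)$ at $z$. Form a tuple $\mathbf u\in U^N$ with $u$ in position $l$ and independent uniform entries elsewhere. The *projection* of the probe is the map $\pi:\Sigma^N\to\Gamma$ given by $\pi(\sigma)=\pi_e(\sigma_l)$. If $z$ is uniform, then $\mathbf u$ is uniform in $U^N$.

**Lemma 2.** *For any $f:U^N\to[0,M]$ and uniform $z$, we have $\mathrm{Var}_z\big(\mathbf E[f(\mathbf u)\mid z]\big)\le M^2/N$.*

*Proof.* For a uniform tuple, let $f_l(u)=\mathbf E[f\mid\mathbf u_l=u]-\mathbf Ef$. The functions $f_l(\mathbf u_l)$ are orthogonal projections of $f-\mathbf Ef$ onto mutually orthogonal subspaces. So $\sum_l\mathbf Ef_l^2\le\mathrm{Var}f\le M^2$. For a probe,
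$$\mathbf E[f\mid z]-\mathbf Ef=\frac1N\sum_l\mathbf E[f_l(u)\mid z].$$
By Jensen's inequality, the mean square of this quantity is at most $\frac1N\sum_l\mathbf Ef_l^2$. ∎

**Candidates.** The candidates are the pairs $(\mathbf u,\sigma)\in U^N\times\Sigma^N$. The committee size is $K=B|U|^N$, so $B\le K\le m$.

**Voters.** A random voter is generated in three steps.

1. Choose a uniform scale $k\in[J]$ and a uniform $z\in Z$. Put $h=h_k$.
2. Draw $h$ independent probes at $z$, with tuples $\mathbf u^1,\dots,\mathbf u^h$ and projections $\pi^1,\dots,\pi^h$.
3. For each $b\in\Gamma$, draw an independent random word $\omega^b$ of length $h$.

The voter follows our template. She gives candidate $(\mathbf u^j,\sigma)$ the $j$-th letter of the word $\omega^{\pi^j(\sigma)}$, and gives all other candidates $\bot$. If two of her tuples coincide, she gives every candidate $\bot$.

This experiment can be realized with a constant number of uniform choices from sets of polynomial size. The election has one voter for each outcome, so it is built in polynomial time.

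### 3.3 Proof of Theorem 1(b)

For a committee $S$ of size at most $K$, let $S_{\mathbf u}=\{\sigma:(\mathbf u,\sigma)\in S\}$ and $s(\mathbf u)=|S_{\mathbf u}|$. For uniform $\mathbf u$ we have $\mathbf E\,s(\mathbf u)\le B$. Define
$$\rho(S)=\mathbf E_z\max_{b\in\Gamma}\Pr\big[s(\mathbf u)\le L\text{ and }b\in\pi(S_{\mathbf u})\ \big|\ z\big],$$
where the probability is over a probe at $z$. This number is computable in polynomial time. Call $S$ *informative* if $\rho(S)>\rho_0$.

**Lemma 3.** *If some committee is informative, then the instance has value greater than $\eta$.*

*Proof.* Label each $z$ by its maximizing $b$. To label $u$, choose a uniform index $l$ and a tuple $\mathbf u$ with $u$ in position $l$ and uniform entries elsewhere. If $1\le s(\mathbf u)\le L$, pick $\sigma\in S_{\mathbf u}$ uniformly and use $\sigma_l$. Otherwise use any label.

A uniform edge together with these choices is distributed as a probe at a uniform $z$. The edge is thus satisfied with probability at least $\rho(S)/L>\eta$. ∎

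**Lemma 4.** *If the instance has value $1$, then there is a challenger $T$ of size $K/B$ such that $V(S,T)\ge c'n/B$ for every committee $S$ that is not informative.*

*Proof.* Fix a labeling that satisfies every edge, and let $b(z)$ be the label of $z$. Let $T$ contain, for each tuple $\mathbf u$, the candidate that pairs $\mathbf u$ with its tuple of labels. Then $|T|=|U|^N=K/B$.

Fix a committee $S$ that is not informative, and consider a random voter. We show that each of five events has probability at most $\delta$. They depend only on Steps 1 and 2. Write $s_j=s(\mathbf u^j)$.

*(E1) Some $s_j$ exceeds $L_k$.* By Markov's inequality and a union bound, the probability is at most $h_kB/L_k\le\delta$.

*(E2) The $s_j$ that lie in $(L_{k-1},L_k]$ sum to more than $\delta Bh/2$.* Let $\mu_k=\mathbf E\big[s\cdot\mathbf 1\{L_{k-1}<s\le L_k\}\big]$ for a uniform tuple. Given $k$, Markov's inequality bounds the probability by $2\mu_k/(\delta B)$. The intervals are disjoint, so $\sum_k\mu_k\le B$. Averaging over $k$ gives at most $2/(\delta J)\le\delta$.

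*(E3) The $s_j$ that are at most $L_{k-1}$ sum to more than $(1+\delta/2)Bh$.* Fix $k$ and let $f=s\cdot\mathbf 1\{s\le L_{k-1}\}$. The average $\frac1h\sum_jf(\mathbf u^j)$ has mean at most $B$. The probes are independent given $z$. By Lemma 2 and the law of total variance, the average has variance at most
$$L_{k-1}^2/N+L_{k-1}^2/h\le2\delta^4.$$
Chebyshev's inequality bounds the probability by $8\delta^2\le\delta$.

*(E4) Two tuples coincide.* Each tuple has $N-1$ independent uniform entries. So the probability is at most $\binom H22^{1-N}\le\delta$.

*(E5) Among the probes with $s_j\le L$, some set $\pi^j(S_{\mathbf u^j})$ contains $b(z)$, or two such sets intersect.* For one probe, the first possibility has probability at most $\rho(S)$. For two probes, condition on $z$ and on the first probe, whose set has at most $L$ elements. This shows that the second possibility has probability at most $L\rho(S)$. The total is at most $(H+H^2L)\rho_0\le\delta$.

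Now fix an outcome of Steps 1 and 2 in which none of these events occurs.

For each $j$, the member of $T$ with tuple $\mathbf u^j$ projects to $b(z)$. Hence $\phi(T)$ is the set of kinds in the word $\omega^{b(z)}$. It equals each nonempty $A$ with probability $y_A/B$.

The set $\phi(S)$ consists of the letters $\omega^b_j$ with $b\in\pi^j(S_{\mathbf u^j})$. Since (E1)–(E3) fail, there are at most $(1+\delta)Bh$ such pairs $(b,j)$. Since (E1) and (E5) fail, they all have different $b$, and none has $b=b(z)$. These letters are therefore independent of each other and of $\phi(T)$. So we can couple $\phi(S)\subseteq R^h$, with $R^h$ independent of $\phi(T)$.

By monotonicity, the voter prefers $T$ to $S$ with conditional probability at least $\frac1B\sum_Ay_A\Pr[A\succ R^h]$. The five events are all avoided with probability at least $1-5\delta$. Inequality (2) now gives $V(S,T)/n\ge c'/B$. ∎

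We can now finish the proof. Suppose the instance has value $1$, and let $\Delta$ be $c$-stable against challengers of size at most $K/B$. Then $\mathbf E[V(S,T)]\le cn/B$ for the challenger of Lemma 4. So $\Delta$ puts probability at least $1-c/c'>0$ on informative committees. If the value is at most $\eta$, then by Lemma 3 no committee is informative.

Testing the committees in the support of $\Delta$ therefore decides Label Cover. For a randomized algorithm the test has one-sided error, which gives NP = RP. This remains true if the algorithm only provides samples from $\Delta$. ∎

**Discussion.** The same reduction limits what can be certified. Let $c<\gamma$, and suppose every $\mathcal P$-election with large $K$ had an explicitly listed $c$-stable lottery of polynomial size with an efficiently checkable proof of stability. A certified lottery with no informative committee would then prove that the Label Cover value is not $1$, so NP = coNP. The prices of Section 2 are such proofs at factor $(1+\epsilon)\gamma$. Thus $\gamma$ is also the threshold for short certificates.

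## 4 The Value of the Matching Constant

### 4.1 Two Obstructions

**Lemma 5.** *A template of depth $r\ge2$ has an attack of value at least $(1-1/e)\ln r$. A template of depth at most $r$ and width $q\ge1$ has an attack of value at least $\sqrt q/(2r)$.*

*Proof.* Let $A$ have size $r$ and be strictly preferred to all its proper subsets. Put weight $t$ on $A$ alone. Then $R_\lambda\subseteq A$, and the value is
$$t\big(1-(1-e^{-t})^r\big). \tag{3}$$
Taking $t=\ln r$ proves the first claim.

For the second claim, take the pairs $P_j,Q_j$ of Definition 2. Choose $A_j\subseteq P_j\cup Q_j$ of size at most $r$ and as good as $P_j\cup Q_j$. Put weight $t=1/(r\sqrt q)$ on each $A_j$.

We can generate $R_\lambda$ by giving each pair $(j,a)$ with $a\in A_j$ an independent Poisson$(t)$ number of hits, and collecting the kinds that are hit. The probability that some index $j$ receives two or more hits is at most $q(rt)^2/2=1/2$. Otherwise each $j$ contributes at most one kind, which lies in $P_j$ or in $Q_j$. Then $R_\lambda$ is contained in a transversal, so every $A_j$ beats it. The value is at least $qt/2$. ∎

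Lemma 5 proves the "only if" direction of Theorem 2.

### 4.2 Proof of Theorem 2: There Are No Other Obstructions

For an attack $y$, let $Y(A)=\sum_{A'\succeq A}y_{A'}$.

**Lemma 6.** *Let $\psi$ be nonnegative and nonincreasing. If $\Pr[A\succ R_\lambda]\le\psi(Y(A))$ whenever $y_A>0$, then $\mathrm{val}(y)\le\int_0^\infty\psi(t)\,dt$.*

*Proof.* List the sets from best to worst, and give them consecutive intervals of lengths $y_A$, starting at $0$. The interval of $A$ ends at or before $Y(A)$. So $y_A\psi(Y(A))$ is at most the integral of $\psi$ over that interval. ∎

Consider a template of depth at most $r$ and width less than $q$. We bound the value of any attack $y$ in terms of $r$ and $q$ alone.

First replace each set by an equally good subset of size at most $r$, and discard the sets that become empty. This can only lower the loads, so it does not lower the value.

Fix $A$ with $y_A>0$, and write $Y=Y(A)$. Define a random $r$-tuple $\xi$ by picking $A'\succeq A$ with probability $y_{A'}/Y$, listing its kinds in a fixed order, and padding with $\bot$.

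A *scheme* is a finite list $(I_1,\dots,I_k)$ of nonempty subsets of $[r]$. To run it, draw independent copies $\xi^1,\dots,\xi^k$ of $\xi$ and collect the kinds $\xi^l_i$ with $i\in I_l$. The run *succeeds* if the collected set is at least as good as $A$. The scheme with the single entry $[r]$ always succeeds.

**Lemma 7 (Splitting).** *Suppose a scheme succeeds with probability at least $\theta$. Take an entry $I$ and partition it into nonempty parts $I'$ and $I''$. Replace $I$ by $q$ copies of $I'$ and $q$ copies of $I''$. The new scheme succeeds with probability at least $(\theta/2)^q$.*

*Proof.* Let $C$ be the set collected by the other entries. Let $f(C)$ be the success probability of the old scheme given $C$, so that $\mathbf Ef(C)\ge\theta$. Draw $q$ independent copies $\zeta^1,\dots,\zeta^q$ of $\xi$. Let $P_l$ consist of $C$ and the kinds of $\zeta^l$ in positions $I'$. Let $Q_l$ consist of $C$ and the kinds of $\zeta^l$ in positions $I''$.

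With probability $\mathbf E[f(C)^q]\ge\theta^q$, we have $P_l\cup Q_l\succeq A$ for every $l$. The width is less than $q$, so some transversal is at least as good as some $P_l\cup Q_l$. On this event, that transversal is at least as good as $A$.

There are $2^q$ patterns for choosing between $P_l$ and $Q_l$. Hence one fixed pattern gives a set at least as good as $A$ with probability at least $(\theta/2)^q$. The set given by a fixed pattern is distributed as a run of a sub-list of the new scheme. The lemma follows by monotonicity. ∎

Start from the scheme $([r])$, and repeatedly split the largest element off an entry of size at least two. Each step replaces an entry by finitely many smaller ones, so the process ends with a scheme of singletons. Its length $M$ depends only on $r$ and $q$. By Lemma 7, it succeeds with probability at least some $\theta_0>0$ that also depends only on $r$ and $q$.

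Now, independently for each $i\in[r]$, draw a Poisson$(Y)$ number of independent copies of the coordinate $\xi_i$. The numbers of times the different kinds are drawn are independent Poisson variables. The mean for kind $a$ is
$$Y\sum_i\Pr[\xi_i=a]=\sum_{A'\succeq A,\ A'\ni a}y_{A'}\ \le\ \lambda_a .$$
So we can couple the set of kinds drawn to be a subset of $R_\lambda$.

These draws contain $\lfloor Y\rfloor$ independent rounds, each with a Poisson$(1)$ number of copies of every coordinate. A round that has at least $M$ copies of every coordinate contains a run of our scheme. Each round therefore yields a set at least as good as $A$ with probability at least
$$\theta_1=\theta_0\cdot\Pr[\mathrm{Poisson}(1)\ge M]^r.$$
It follows that $\Pr[A\succ R_\lambda]\le(1-\theta_1)^{\lfloor Y(A)\rfloor}$. Lemma 6 gives $\mathrm{val}(y)\le1/\theta_1$, which proves Theorem 2. ∎

### 4.3 Proof of Theorem 3

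Let $\psi_d(t)=1-(1-e^{-t})^d$. This is the tail of the maximum of $d$ independent unit exponentials, so $\int_0^\infty\psi_d=H_d$.

**Worst of $d$ Issues, and Ranking.** Let $A$ have worst score $z$. If $z=0$, then $A$ beats nothing, so assume $z>0$. Every $A'\succeq A$ contains, for each issue, a kind scoring at least $z$ on it. For each issue, these kinds therefore have total load at least $Y(A)$, and $R_\lambda$ contains one with probability at least $1-e^{-Y(A)}$.

These $d$ events are increasing, so they are positively correlated by Harris's inequality [11]. Hence $\Pr[A\succ R_\lambda]\le\psi_d(Y(A))$, and Lemma 6 gives $\gamma\le H_d$.

For the lower bound, take kinds $(j,k)\in[d]\times[M]$. Kind $(j,k)$ scores $M+1-k$ on issue $j$ and $0$ on the other issues. Put weight $t$ on each set $A_k=\{(j,k):j\in[d]\}$. Then $\Pr[A_k\succ R_\lambda]=\psi_d(kt)$. The value $\sum_kt\,\psi_d(kt)$ tends to $H_d$ as $M\to\infty$ and then $t\to0$. Ranking is the case $d=1$.

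**$d$ Issues.** If $A\succ R_\lambda$, then $A$ is strictly better than $R_\lambda$ on some issue. So the value of an attack is at most the sum of its values on $d$ Ranking templates, which is at most $d$. The choice $f=\min$ gives the lower bound.

**Matroid Rank.** Let $A$ have rank $z\le d$. Generate $R_\lambda$ by letting each kind $a$ arrive at rate $\lambda_a$ during the time interval $[0,1]$. While the current set has rank $z-i$, every $A'\succeq A$ has at least $i$ kinds outside its span. The rank then increases at rate at least $iY(A)$.

The time to reach rank $z$ is thus dominated by a sum of independent exponentials with rates $Y(A),2Y(A),\dots,zY(A)$. This sum is distributed as the maximum of $z$ independent exponentials of rate $Y(A)$. Hence $\Pr[A\succ R_\lambda]\le\psi_d(Y(A))$, and $\gamma\le H_d$.

The free matroid on $d$ kinds has depth $d$. Taking $t=\ln d-\ln\ln d$ in (3) gives value $(1-o(1))\ln d$. With no bound on the rank, $\gamma=\infty$.

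**Pairs.** A template with $q$ pairs has depth $2$ and width at least $q$. Lemma 5 gives $\gamma=\infty$. ∎

## 5 Deterministic Stability

We now prove Theorem 4. The negative half follows from Theorems 1(b) and 2, since a committee is a special lottery. For the positive half we use the iterated rounding of [12], and include the short argument.

Put $c=\max\{2,(1+\epsilon)\gamma\}$. For any subset of the voters and any real size bound, we can compute a $c$-stable lottery in polynomial time. For size bounds of at least $K_0(\epsilon)$ we use Theorem 1(a). For smaller ones we use linear programming, whose optimum is at most $2$ by [12, Theorem 2]. Since $c\ge1$, the stability inequality also holds for challengers larger than the size bound.

In round $t=0,1,\dots$, compute a $c$-stable lottery $\Delta_t$ for the $n_t$ remaining voters, with size bound $K_t=K/2^{t+1}$. Call a voter *content* with $S$ if $\Pr_{S'\sim\Delta_t}[S\succeq_vS']\ge1/4$. Each voter is content with a draw from $\Delta_t$ with probability at least $3/4$. So some $S_t$ in the support makes at least $3n_t/4$ voters content. Select $S_t$ and remove these voters.

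We have $n_t\le n/4^t$, so the process ends after $O(\log n)$ rounds. The committee $S=\bigcup_tS_t$ has size at most $K$.

Suppose a voter removed in round $t$ prefers $T$ to $S$. Then she prefers $T$ to $S_t$, and hence to a draw from $\Delta_t$ with probability at least $1/4$. By the stability of $\Delta_t$, there are at most $4c|T|n_t/K_t$ such voters. Therefore
$$V(S,T)\le\sum_{t\ge0}4c\,|T|\cdot\frac{n}{4^t}\cdot\frac{2^{t+1}}K=16c\cdot\frac{|T|}K\cdot n .\qquad∎$$

## 6 Conclusions

For clone-closed preferences, the stability attainable in polynomial time is determined by an inequality about one voter, and a single comparison-based algorithm attains it. Three questions remain.

The first concerns classes in which copies of a candidate add up. Lemma 1 still turns a probability matching inequality into an algorithm whenever cheapest covers can be computed, but we have no matching lower bound. In particular, we do not settle the question of [6] on extending their inequality to additive utilities.

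The second is the exact threshold for deterministic committees, which Theorems 1(b) and 4 locate only within a constant factor of $\max\{1,\gamma\}$.

The third is quantitative. The bound on $\gamma$ in Section 4.2 grows very quickly with the depth and the width, and we do not know the true rate.
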